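# Reducing Censoring to Missing Data: Exact Limits for Estimating the Win Ratio of Two Hierarchical Endpoints in Multicenter Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

The win ratio (WR) of a terminal event and a second endpoint can be estimated by treating a missing value as a censored score and applying the Kaplan–Meier estimator. In this paper, we prove an exact converse. Suppose that censoring is independent and that a record is complete with probability at least $p$. Then every Kaplan–Meier mass splits into nonnegative parts whose expectations are those of a mixture of pure missing-data experiments.

We apply this reduction to trials with $M$ independently sampled centers and $k$ patients per arm per center, where these assumptions hold within each center and arm and the mechanisms are otherwise arbitrary. The minimax risk for the WR is exactly the same as with missing data alone. With $\rho=(1-\sqrt p)/(1+\sqrt p)$, a reweighted Kaplan–Meier estimator recovers the WR, as $M\to\infty$, within the factor $\{(1+\rho^k)/(1-\rho^k)\}^4$. No estimator has a smaller worst-case factor. When the win and loss probabilities are at least $1/4$, we determine the minimax risk up to absolute constants for all $M\ge2$, $k$ and $p$. For $p\ge1/4$ it is of order $\rho^k+M^{-1/2}$. Finally, with $m$ known possible censoring dates, a counting rule can recover a WR shared by all centers if and only if it uses at least $m+1$ patients per arm at a time.

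## 1 Introduction

Clinical trials often rank their endpoints, with death first and a measure of function or quality of life second. The win ratio (WR) of Pocock et al. (2012) summarizes such a hierarchy by comparing treated and control patients in pairs and dividing the number of wins by the number of losses. When censoring or missing data leave a pair undecided, Pocock's algorithm records a tie. Its limit therefore depends on how patients were followed (Oakes, 2016; Li et al., 2024; Mao, 2024).

Several remedies are available. They include inverse probability weighting (Dong et al., 2020, 2021), multiple imputation (Wang et al., 2025), methods for incomplete ordinal endpoints (Liu et al., 2026b) and doubly robust estimation (Fang and Li, 2026). Liu et al. (2026a) merged the two endpoints into one variable, the $\mathcal S$-score, on whose scale a missing second endpoint is a censored observation. They then replaced counting by Kaplan–Meier estimation, in the tradition of Efron (1967) and Follmann et al. (2020). They left covariate-dependent censoring and multicenter trials for future work.

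Each of these remedies needs the observation mechanism, or the outcome distribution, to be learned from many comparable patients. A multicenter trial may not provide them. Centers differ in prognosis and in how well they retain patients, and many enroll only a few. Pooling across centers then violates independent censoring, while Kaplan–Meier curves within centers have a bias that does not average out. This raises two questions. How much can be learned about the WR when only $k$ patients per arm share a mechanism? And could a better counting rule have avoided the problem?

In this paper, we answer both questions under independent censoring within centers and a lower bound $p$ on the probability of a complete record. The main tool is a converse to the $\mathcal S$-score construction. We show that a right-censored sample can be transformed, without knowing its distribution, into a sample from an exact mixture of missing-data models with the same outcome distribution (Theorem 1). This yields the exact factor within which the WR is identified (Theorem 2) and the finite-sample minimax risk up to absolute constants (Theorem 3). For example, with $p=1/4$ and $k=5$, the worst-case distortion is a factor of 16 for Pocock's algorithm and 1.72 for center-wise Kaplan–Meier curves. For our estimator it is 1.03, which is optimal. A separate algebraic argument gives the exact number of patients that a counting rule must examine together (Theorem 4).

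Several ingredients are known. Our proof uses a sequential form of Efron's (1967) redistribution to the right, related to the imputation scheme of Taylor et al. (2002). It also uses the Markov–Krein correspondence (Krein and Nudelman, 1977; Kerov, 1993). Gill (1980) and Stute (1994) studied the finite-sample bias of the Kaplan–Meier estimator. For uncensored data, Chebyshev weights were used by Wu and Yang (2019) for unseen species and by Lee and Weidner (2021) for treatment effects, and Zeng et al. (2024) studied minimax rates with many small strata. The duality argument for Theorem 3 follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). To our knowledge, the reduction in Theorem 1 is new, and it carries these tools over to censored data without loss.

Section 2 presents the set-up and results. Section 3 compares the methods numerically, and Section 4 concludes. All proofs are in the Appendix.

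## 2 Methodology

### 2.1 Notation and set-up

Consider $M\ge2$ centers, each with $k$ patients in each of two arms, $a$ and $b$. The first endpoint $Y_1$ is the time of a terminal event, set to $h+1$ for patients who survive the horizon $h$. The second endpoint $Y_2\in[0,\tau]$ is measured on survivors, and larger values are better. Following Liu et al. (2026a), the hierarchy is represented by
$$\mathcal S=Y_1+I(Y_1>h)Y_2 .$$
Let $C$ be the censoring time if follow-up ends before $h$. Set $C=h+1/2$ if follow-up is complete but $Y_2$ would be missing, and $C=\infty$ otherwise. A patient's record is $U=\min(\mathcal S,C)$ and $\Delta=I(\mathcal S\le C)$.

**Assumption 1 (Sampling).** Each center has its own pair of distributions for $(\mathcal S,C)$, one for each arm. These pairs are drawn independently from an unknown population $\Pi$. Given them, patients are independent.

**Assumption 2 (Non-informative censoring and missingness).** Within each center and arm, $\mathcal S$ and $C$ are independent.

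**Assumption 3 (Overlap).** Within each center and arm, $P(U>h+1/2)\ge p$ for a known $p\in(0,1)$.

Thus $p$ bounds the probability of surviving, staying in the study and reporting $Y_2$. Let $\mathcal P$ be the set of all populations satisfying these assumptions. We write $B_j(y)=\binom kj y^j(1-y)^{k-j}$.

### 2.2 The win ratio estimands and conventional estimation approaches

For $d\in\{1,2\}$, let
$$N_d=P(\mathcal S_a>\mathcal S_b),\qquad D_d=P(\mathcal S_a<\mathcal S_b),\qquad \theta_d=N_d/D_d .$$
For $d=1$, the two patients come from independently drawn centers. Then $\theta_1$ is the marginal WR, the estimand of Liu et al. (2026a). For $d=2$, they come from the same randomly drawn center, and $\theta_2$ is the stratified WR (Dong et al., 2018). We assume $N_d,D_d>0$ whenever $\theta_d$ is used.

Pocock's algorithm counts the pairs that can be decided from their records. The center-wise Kaplan–Meier method estimates the distribution of $\mathcal S$ in each center and arm, and then averages the resulting win and loss probabilities. In that method we drop any mass left unassigned when the last record is censored.

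### 2.3 Reduction of censoring to missing data

Fix one center and arm. Sort its records by time, placing uncensored records first at tied times. Number them backward, so that patient $k$ is the earliest and patient $1$ is the latest. Thus $i$ is the size of the risk set at patient $i$.

Define probability vectors $\kappa_i=(\kappa_{ij})_{j\ge i}$, starting from $\kappa_{kk}=1$. For $i=k,\dots,2$, set $\kappa_{i-1}=\kappa_i$ if $\Delta_i=1$. If $\Delta_i=0$, set
$$\kappa_{i-1,j}=\frac{j-i}{j-i+1}\,\kappa_{ij}\quad(j\ge i),\qquad \kappa_{i-1,i-1}=\sum_{j\ge i}\frac{\kappa_{ij}}{j-i+1}. \tag{1}$$
Unspecified entries are zero. Finally, let
$$\alpha_{ij}=\Delta_i\,\kappa_{ij}/j\ \ge 0. \tag{2}$$
This takes $O(k^2)$ operations and does not involve $p$.

**Theorem 1.** *The sum $\sum_j\alpha_{ij}$ is the Kaplan–Meier mass of patient $i$. Under Assumptions 1–3, each center and arm has an associated random pair $(\mathcal S^\circ,\Upsilon)$ such that $\mathcal S^\circ$ has the distribution of $\mathcal S$, $\Upsilon\in[p,1]$, and*
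$$E\sum_{i=1}^k\alpha_{ij}\,g(U_i)=E\{g(\mathcal S^\circ)B_j(\Upsilon)\} \tag{3}$$
*for every $1\le j\le k$ and every bounded measurable $g$. Both expectations are conditional on the center, and the distribution of $(\mathcal S^\circ,\Upsilon)$ does not depend on $k$.*

To interpret (3), report $(U_i,j)$ with probability $\alpha_{ij}$, and report nothing with the remaining probability. The report is distributed as if all $k$ patients had the single outcome $\mathcal S^\circ$, each responded independently with probability $\Upsilon$, and $j$ were the number who responded. In general, $\Upsilon$ and $\mathcal S^\circ$ are dependent.

**Remark 1.** Summing (3) over $j$ shows that the Kaplan–Meier integral of $g$ has bias exactly $-E\{g(\mathcal S^\circ)(1-\Upsilon)^k\}$. For $g\ge0$, the absolute bias is therefore a completely monotone function of the sample size.

Let $\mathcal P_0\subset\mathcal P$ contain the populations with missing data only, in the following strong sense. In each center and arm, all patients survive, complete follow-up and share one value of $Y_2$. Each reports it independently, with a common probability of at least $p$.

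**Corollary 1.** *One randomized transformation, not depending on $\Pi$, turns the data from any $\Pi\in\mathcal P$ into data from a population in $\mathcal P_0$ with the same $(N_1,D_1,N_2,D_2)$. Hence, for all $M$ and $k$, the minimax risks over $\mathcal P$ and $\mathcal P_0$ are equal for every loss that depends on $\Pi$ only through these four numbers. Randomized estimators are allowed.*

### 2.4 Estimation method when the center size is fixed

Theorem 1 suggests weighting each part $\alpha_{ij}$ according to $j$. For an array $w=(w_{jj'})$ and centers $c,c'$, define
$$H_w(c,c')=\sum_{i,j,i',j'}w_{jj'}\,\alpha^{a,c}_{ij}\,\alpha^{b,c'}_{i'j'}\,I\big(U_i^{a,c}>U_{i'}^{b,c'}\big). \tag{4}$$
Let $\widehat N_1$ be the average of (4) over $c\ne c'$, and let $\widehat N_2$ be its average over $c=c'$. Define $\widehat D_d$ by reversing the inequality, and put $\widehat\theta_d=\widehat N_d/\widehat D_d$. The choice $w\equiv1$ gives the center-wise Kaplan–Meier method.

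We instead take $w_{jj'}=v_jv_{j'}$, where
$$v_j=1-(-1)^j\,\frac{e_j(x_1,\dots,x_k)}{\binom kj},\qquad x_l=\frac{2}{1+p-(1-p)\cos\frac{(2l-1)\pi}{2k}}-1, \tag{5}$$
and $e_j$ is the $j$th elementary symmetric polynomial. Define
$$\rho=\frac{1-\sqrt p}{1+\sqrt p},\qquad \Gamma_k=\left(\frac{1+\rho^k}{1-\rho^k}\right)^4 .$$

**Theorem 2.** *Fix $k\ge1$, $p\in(0,1)$ and $d\in\{1,2\}$.*

*(a) For every $\Pi\in\mathcal P$, the estimator $\widehat\theta_d$ with weights (5) converges almost surely, as $M\to\infty$, to a limit in $[\theta_d/\Gamma_k,\ \theta_d\Gamma_k]$. If $p\ge1/4$, then $0\le v_j\le2$ for all $j$ and $k$.*

*(b) There are two populations in $\mathcal P_0$ whose data have the same distribution for every $M$, one with $\theta_1=\theta_2=\Gamma_k$ and the other with $\theta_1=\theta_2=1/\Gamma_k$.*

Part (b) shows that no estimator can guarantee a factor smaller than $\Gamma_k$. By part (a), an asymptotically valid interval for the logarithm of the limit becomes one for $\log\theta_d$ when it is widened by $\log\Gamma_k$ on each side.

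**Remark 2.** The worst-case factor over $\mathcal P$ is $p^{-2}$ for Pocock's algorithm and $\{1-(1-p)^k\}^{-2}$ for the center-wise Kaplan–Meier method (Appendix A.3). Since $\Gamma_1=p^{-2}$, Pocock's algorithm is optimal in this sense for matched pairs. Its worst-case factor does not improve as centers grow.

### 2.5 Minimax risk with finitely many centers

We now account for sampling error. Let
$$\mathcal R_d=\inf_{\widetilde\theta}\ \sup\big\{E|\widetilde\theta-\theta_d|:\ \Pi\in\mathcal P,\ N_d\ge\tfrac14,\ D_d\ge\tfrac14\big\},$$
where the infimum is over all estimators. For $\mathbf j\in\{0,\dots,k\}^d$ and $\mathbf y\in[p,1]^d$, write $B_{\mathbf j}(\mathbf y)=\prod_{l=1}^dB_{j_l}(y_l)$. Consider the finite-dimensional convex program
$$\omega_d=\min_w\Big[\max_{\mathbf y}\Big|1-\sum_{\mathbf j}w_{\mathbf j}B_{\mathbf j}(\mathbf y)\Big|+\max_{\mathbf y}\Big\{\frac1M\sum_{\mathbf j}w_{\mathbf j}^2B_{\mathbf j}(\mathbf y)\Big\}^{1/2}\Big], \tag{6}$$
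where both sums run over $\mathbf j\in\{1,\dots,k\}^d$.

**Theorem 3.** *For all $M\ge2$, $k\ge1$, $p\in(0,1)$ and $d\in\{1,2\}$,*
$$\omega_d/50\le\mathcal R_d\le128\,\omega_d,\qquad \omega_d\ge\max(\rho^k,M^{-1/2}).$$
*If $p\ge1/4$, then $\omega_d\le6\rho^k+4M^{-1/2}$. Hence, up to absolute constants,*
$$\mathcal R_d\asymp\rho^k+M^{-1/2}.$$
*If $p<1/4$, then*
$$\omega_d\le\min\Big\{6\rho^k+\frac{4(p^{-1/2}-1)^{2k}}{\sqrt M},\ \ 3\Big(\frac{1-p}{1+p}\Big)^k+\frac4{\sqrt M}\Big\}.$$

The upper bound on $\mathcal R_d$ is attained by $\widehat N_d/\max(\widehat D_d,1/4)$, with weights obtained from (6). For $p\ge1/4$, the explicit weights (5) also attain the minimax rate.

For fixed $p\ge1/4$, the rate $M^{-1/2}$ is thus attainable exactly when $k\ge\log M/\{2\log(1/\rho)\}-O(1)$. For every fixed $p$, the required center size is of order $\log M$.

### 2.6 Counting rules when centers share a win ratio

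The populations in Theorem 2(b) have effects that vary across centers. One might hope that counting works when the effect is common to all centers, or when there is only one center.

A *counting rule of order $k$* assigns bounded win and loss scores to a block of $k$ records from each arm. It estimates the WR by the ratio of the total scores. Pocock's algorithm has order one.

Suppose that the finite values of $C$ lie in a known set $t_1<\dots<t_m$, where $t_m=h+1/2$ and the other dates lie in $(0,h)$. The case $m=1$ is that of missing data alone.

**Theorem 4.** *Suppose Assumptions 1–3 hold, with these $m$ censoring dates.*

*(a) There is a rule of order $m+1$ that classifies each block as a win, loss or tie, with the following property. In every center, its win and loss probabilities equal the true ones multiplied by a common factor of at least $p^{2m}$. It is therefore consistent for a WR shared by all centers.*

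*(b) If $k\le m$, there are two populations whose data have the same distribution, although the WR exceeds one in every center of the first and is below one in every center of the second.*

By (b), any rule of order $k\le m$ fails for some single center: either the WR exceeds one and the expected net score is not positive, or the WR is below one and the expected net score is positive. Each possible censoring date thus costs exactly one more patient per arm. If censoring dates are unrestricted, no counting rule of finite order is always consistent, even for the direction of the effect.

## 3 Numerical Study

Table 1 evaluates the factors in Theorem 2 and Remark 2. The entries come from the formulas and involve no simulation.

For orientation, the counts in Liu et al. (2026a) give complete-record proportions of about $3/4$ in HEART-FID and $1/4$ in ISCHEMIA. These are trial-wide proportions, whereas $p$ must be a lower bound in every center.

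**Table 1.** Worst-case factor between the limit of the estimator and the true WR.

| $p$ | Method | $k=1$ | $k=2$ | $k=3$ | $k=5$ | $k=10$ |
|---|---|---|---|---|---|---|
| 1/4 | Pocock | 16.00 | 16.00 | 16.00 | 16.00 | 16.00 |
| | Center-wise Kaplan–Meier | 16.00 | 5.22 | 2.99 | 1.72 | 1.12 |
| | Proposed | 16.00 | 2.44 | 1.35 | 1.03 | 1.00 |
| 1/2 | Pocock | 4.00 | 4.00 | 4.00 | 4.00 | 4.00 |
| | Center-wise Kaplan–Meier | 4.00 | 1.78 | 1.31 | 1.07 | 1.00 |
| | Proposed | 4.00 | 1.27 | 1.04 | 1.00 | 1.00 |
| 3/4 | Pocock | 1.78 | 1.78 | 1.78 | 1.78 | 1.78 |
| | Center-wise Kaplan–Meier | 1.78 | 1.14 | 1.03 | 1.00 | 1.00 |
| | Proposed | 1.78 | 1.04 | 1.00 | 1.00 | 1.00 |

To illustrate the computation, take $k=3$ with an event, a censoring and an event, in that order. The first event has $\alpha_{33}=1/3$. The last has Kaplan–Meier mass $2/3$, which splits into $\alpha_{13}=1/6$ and $\alpha_{11}=1/2$. The proposed method gives the two events the masses $v_3/3$ and $v_3/6+v_1/2$.

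## 4 Concluding Remarks

The $\mathcal S$-score treats missing data as censoring. We have shown that the relation also holds in reverse, at every sample size. Under Assumptions 1–3, censoring at arbitrarily many center-specific times adds nothing to the minimax risk of the WR beyond what missing data already cause. The number of censoring dates does matter when a common effect is to be recovered exactly by counting.

Our results have several limitations. First, for $p<1/4$ we characterize the risk by the program (6), but we have no closed form for all $M$ and $k$. Second, the lower bounds concern equal center sizes, although Theorem 1 allows the weights to be chosen separately for each size. Third, the least favorable populations are highly heterogeneous, so a correct model for variation between centers could give better accuracy. Finally, we do not address censoring that remains informative within a center.

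## A Appendix: Technical Proofs

### A.1 Proof of Theorem 1

For $0<x<x'\le y$ and $s\ge0$,
$$\frac{s+x'}{s+x}\cdot\frac1{s+y}=\frac{y-x'}{y-x}\cdot\frac1{s+y}+\frac{x'-x}{y-x}\cdot\frac1{s+x}. \tag{A.1}$$
The two coefficients on the right are nonnegative and sum to one. This gives a short proof of the form of the Markov–Krein correspondence that we need.

**Lemma A.1.** *Let $f:[0,1]\to[0,1]$ be measurable and vanish on $[0,p)$. There is a unique probability measure $\nu$ on $[p,1]$ such that*
$$\frac1{s+1}\exp\Big\{\int_0^1\frac{f(x)}{s+x}\,dx\Big\}=\int\frac{\nu(dy)}{s+y}\qquad(s\ge0).$$

*Proof.* First let $f$ be the indicator of finitely many disjoint intervals. Start with the point mass at $1$ and add the intervals from right to left. Adding $(x,x')$ multiplies the left side by $(s+x')/(s+x)$. The current measure is supported on $[x',1]$, so (A.1) produces another probability measure.

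For general $f$, divide $[p,1]$ into short intervals. In each, replace $f$ by the indicator of a subinterval with the same integral. The left side converges for every $s$ as the mesh tends to zero, and any weak limit point of the corresponding measures has the required property.

Expanding at $s=\infty$ expresses each moment of $\nu$ as a polynomial in the moments of $f$. This proves uniqueness, and also shows that $\nu$ depends measurably on $f$. ∎

**Step 1: the sample masses.** Put
$$R_i(s)=\frac1{s+k}\prod_{l>i:\,\Delta_l=0}\frac{s+l}{s+l-1}.$$
Applying (A.1) with $(x,x',y)=(i-1,i,j)$ gives exactly the recursion (1). By induction, $R_i(s)=\sum_j\kappa_{ij}/(s+j)$, so
$$\Delta_iR_i(s)=\sum_j\alpha_{ij}\frac j{s+j}. \tag{A.2}$$
Since $\prod_{l>i}l/(l-1)=k/i$, setting $s=0$ yields
$$\sum_j\alpha_{ij}=\frac{\Delta_i}i\prod_{l>i:\,\Delta_l=1}\Big(1-\frac1l\Big).$$
This is the Kaplan–Meier mass. In particular, $\sum_{i,j}\alpha_{ij}\le1$.

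**Step 2: the latent pair.** Order records as in Section 2.3. Give each record a *level* $X$, drawn uniformly between the probability that a new record is strictly later and the probability that it is later or identical. Then $X$ is uniform on $(0,1)$, and $U=u(X)$ for a nonincreasing function $u$. Sorting a sample by decreasing level gives the order of Section 2.3.

Let $f(x)=P(\Delta=0\mid X=x)$. By Assumption 3, we may take $f=0$ on $[0,p)$. Assumption 2 gives the usual product-limit identity
$$P(\mathcal S\in dt)=P(U\in dt,\Delta=1)\prod_{t'<t}\Big\{1+\frac{P(U\in dt',\Delta=0)}{P(U>t')}\Big\}. \tag{A.3}$$
For an uncensored record at level $\ell$, the product integral equals $\exp\{\int_\ell^1f(x)\,dx/x\}$. This includes atoms of the censoring distribution: an atom occupying levels $(x,x')$ contributes $x'/x$ to both expressions.

Let $\nu_\ell$ be the measure given by Lemma A.1 for $f\,I_{(\ell,1]}$, and define
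$$Q(d\ell,dy)=\{1-f(\ell)\}\,d\ell\ \frac{\nu_\ell(dy)}y .$$
By the lemma at $s=0$ and (A.3), the first marginal of $Q$ is mapped by $u$ to the distribution of $\mathcal S$. Hence $Q$ is a probability measure. Let $(\mathcal S^\circ,\Upsilon)$ be the image of $Q$ under $(\ell,y)\mapsto(u(\ell),y)$.

**Step 3: a relay in an infinite sample.** Reveal independent patients one at a time. Accept a patient whose level is below all earlier levels, and stop at the first accepted patient who is uncensored. Let $T$ be the number of patients revealed and $L$ the final level.

Suppose the current level is $x$, initially $1$. The next acceptance occurs after $n$ further patients, at a level in $dx'\subset(0,x)$, with probability $(1-x)^{n-1}dx'$. For $0<z<1$ and $s=(1-z)/z$,
$$\sum_{n\ge1}z^n(1-x)^{n-1}=\frac1{s+x}. \tag{A.4}$$
Summing over the levels of the accepted censored patients gives
$$
\begin{aligned}
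E(z^T;L\in d\ell)&=\frac{\{1-f(\ell)\}\,d\ell}{s+1}\sum_{r\ge0}\ \int_{1>x_1>\dots>x_r>\ell}\ \prod_{i=1}^r\frac{f(x_i)\,dx_i}{s+x_i}\\
&=\frac{\{1-f(\ell)\}\,d\ell}{s+1}\exp\Big\{\int_\ell^1\frac{f(x)}{s+x}\,dx\Big\}=\{1-f(\ell)\}\,d\ell\int\frac{\nu_\ell(dy)}{s+y}.
\end{aligned}
$$
Using (A.4) again and comparing powers of $z$, we obtain
$$E\{g(u(L));T=n\}=E\{g(\mathcal S^\circ)\,\Upsilon(1-\Upsilon)^{n-1}\}. \tag{A.5}$$

**Step 4: the relay in a sample of size $k$.** Give the $k$ patients independent unit exponential arrival times, and run the relay in order of arrival. Let $\zeta$ be the time at which it stops, with $\zeta=\infty$ if it never does. For $s>0$, we compute $A(s)=E\{g(u(L))e^{-s\zeta};\zeta<\infty\}$ in two ways.

First condition on the records and levels. When patient $l$ is accepted, none of the patients $1,\dots,l-1$ has arrived. By lack of memory, the next acceptance occurs after an exponential time of rate $l-1$ and is uniform among them. Each specified next patient therefore contributes the factor $1/(s+l-1)$. The first acceptance contributes $1/(s+k)$.

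Summing over all subsets of the censored patients $l>i$ shows that stopping at patient $i$ contributes
$$\frac{\Delta_i}{s+k}\prod_{l>i:\,\Delta_l=0}\Big(1+\frac1{s+l-1}\Big)=\Delta_iR_i(s).$$
By (A.2),
$$A(s)=\sum_{j=1}^k\frac j{s+j}\,E\sum_i\alpha_{ij}g(U_i). \tag{A.6}$$

Second, the patients in order of arrival are independent and identically distributed, and they are independent of the ordered arrival times $\zeta_1<\dots<\zeta_k$. By (A.5),
$$A(s)=E\Big\{g(\mathcal S^\circ)\sum_{n=1}^k\Upsilon(1-\Upsilon)^{n-1}E(e^{-s\zeta_n})\Big\}.$$
For $\Upsilon=y$, the inner sum is the Laplace transform of the first marked arrival when each patient is marked independently with probability $y$. Given $j\ge1$ marks, that arrival is exponential with rate $j$. Hence
$$A(s)=\sum_{j=1}^k\frac j{s+j}\,E\{g(\mathcal S^\circ)B_j(\Upsilon)\}. \tag{A.7}$$
The functions $s\mapsto j/(s+j)$ are linearly independent. Comparing (A.6) and (A.7) proves (3). ∎

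### A.2 Proof of Corollary 1

In each center and arm, independently, select $(i,j)$ with probability $\alpha_{ij}$, and set $j=0$ with the remaining probability. Create $k$ survivors with complete follow-up. A uniformly chosen subset of $j$ of them report $Y_2=\tau U_i/(h+\tau+1)$, and the others have $Y_2$ missing.

By (3), the new data are distributed as if all these patients had the value $\tau\mathcal S^\circ/(h+\tau+1)$ and response probability $\Upsilon$. Given the original center, the latent pairs of its two arms are independent, and $\mathcal S^\circ$ has the distribution of $\mathcal S$ in each arm. The rescaling is strictly increasing, so all four win and loss probabilities are preserved.

Composing any estimator with this transformation gives an estimator whose maximal risk over $\mathcal P$ is at most the original estimator's maximal risk over $\mathcal P_0$. The reverse inequality between the minimax risks follows from $\mathcal P_0\subset\mathcal P$. ∎

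### A.3 Proof of Theorem 2 and Remark 2

Theorem 1, applied to each arm, gives
$$E\widehat N_d=E\{I(\mathcal S_a^\circ>\mathcal S_b^\circ)\,q_w(\Upsilon_a,\Upsilon_b)\},\qquad q_w(y,y')=\sum_{j,j'\ge1}w_{jj'}B_j(y)B_{j'}(y'). \tag{A.8}$$
The two latent pairs come from independent centers if $d=1$ and from the same center if $d=2$. The analogous identity holds for $\widehat D_d$.

**The weights.** Let $T_k$ be the Chebyshev polynomial, and put
$$r(y)=\varepsilon\,T_k\Big(\frac{1+p-2y}{1-p}\Big),\qquad \varepsilon=1\Big/T_k\Big(\frac{1+p}{1-p}\Big)=\frac{2\rho^k}{1+\rho^{2k}} .$$
The last equality uses $(1+p)/(1-p)=(\rho+\rho^{-1})/2$. Then $r(0)=1$ and $|r|\le\varepsilon$ on $[p,1]$. Also, $\{(1+\varepsilon)/(1-\varepsilon)\}^2=\Gamma_k$.

The zeros of $r$ are $1/(1+x_l)\in(p,1)$, with $x_l>0$ as in (5). Therefore
$$r(y)=\prod_{l=1}^k\{(1-y)-x_ly\}=B_0(y)+\sum_{j\ge1}(1-v_j)B_j(y),$$
and so $\sum_{j\ge1}v_jB_j=1-r$.

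The mean $\bar x$ of the $x_l$ satisfies
$$1+\bar x=-\frac{r'(0)}k=\frac1{\sqrt p}\cdot\frac{1-\rho^{2k}}{1+\rho^{2k}}\le\frac1{\sqrt p},$$
as follows by differentiating $T_k(\cosh t)=\cosh kt$. Maclaurin's inequality $e_j/\binom kj\le\bar x^j$ now gives
$$|1-v_j|\le(p^{-1/2}-1)^j. \tag{A.9}$$
For $p\ge1/4$, this implies $0\le v_j\le2$.

**Part (a).** We have $q_w(y,y')=\{1-r(y)\}\{1-r(y')\}$, which lies in $[(1-\varepsilon)^2,(1+\varepsilon)^2]$. By (A.8), both $E\widehat N_d/N_d$ and $E\widehat D_d/D_d$ lie in this interval. The scores are bounded, so the strong law for means or U-statistics completes the proof.

**Part (b).** Let $p=\eta_0<\dots<\eta_k=1$ be the points where $r(\eta_i)=(-1)^i\varepsilon$. Define the signed measure $\lambda$ with masses
$$\lambda\{\eta_i\}=\prod_{l\ne i}\frac{\eta_l}{\eta_l-\eta_i}.$$
Lagrange interpolation gives
$$\int q\,d\lambda=q(0)\quad\text{for every polynomial }q\text{ of degree at most }k. \tag{A.10}$$
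The mass at $\eta_i$ has sign $(-1)^i$. Taking $q=1$ and $q=r$ shows that $\lambda$ has total mass $1$ and total variation $1/\varepsilon$. Its positive and negative parts $\lambda^\pm$ thus have masses $(1\pm\varepsilon)/(2\varepsilon)$. Taking $q=B_j$ shows that
$$\int B_j\,d\lambda^+=\int B_j\,d\lambda^-\qquad(j\ge1). \tag{A.11}$$

Fix a high and a low value of $Y_2$. For one arm of a center, generate the response probability and the common value of $Y_2$ in either of two ways:

- Under $G_+$, they have joint distribution $\varepsilon(\lambda^+\otimes\delta_{\rm high}+\lambda^-\otimes\delta_{\rm low})$.
- Under $G_-$, the two values are exchanged.

By (A.11), $G_+$ and $G_-$ give the same probability to seeing either value in exactly $j\ge1$ patients. When $j=0$, the value is not seen. They therefore produce the same distribution of data.

Generate the arms independently, from $(G_+,G_-)$ in the first population and from $(G_-,G_+)$ in the second. In the first, $N_d=(1+\varepsilon)^2/4$ and $D_d=(1-\varepsilon)^2/4$ for both values of $d$. In the second, these are exchanged. ∎

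**Remark 2.** With these two endpoints, Pocock's algorithm never reverses a comparison. It decides every untied pair in which both patients have $C=\infty$. Given the centers and outcomes, that event has probability at least $p^2$, which gives the bound $p^{-2}$.

For $w\equiv1$, we have $q_w=\{1-(1-y)^k\}\{1-(1-y')^k\}$, and (A.8) gives the second bound.

Both bounds are attained in $\mathcal P_0$. Let the arms be independently high or low with probability $1/2$. Use response probability $p$ when arm $a$ is high or arm $b$ is low, for that arm, and response probability $1$ otherwise. ∎

### A.4 Proof of Theorem 3

Write $\omega=\omega_d$. Taking $w=0$ shows that $\omega\le1$.

**Upper bound.** Let $w$ minimize (6). Write the two terms of its objective as $e$ and $(V/M)^{1/2}$, so that each is at most $\omega$.

For $d=2$, (A.8) bounds the bias of $\widehat N_2$ by $e$. Since the products $\alpha^a_{ij}\alpha^b_{i'j'}$ are nonnegative and sum to at most one, Jensen's inequality and (3) give $EH_w(c,c)^2\le V$. Thus $E|\widehat N_2-N_2|\le\omega$.

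For $d=1$, use the array $w_jw_{j'}$ in (4). The bias is at most $2e+e^2\le3\omega$. The score is the win functional of two signed measures of the form $\widehat F=\sum_{i,j}w_j\alpha_{ij}\delta_{U_i}$. In total variation norm, Jensen's inequality and (3) give
$$E\|\widehat F\|^2\le V,\qquad \|E\widehat F\|\le1+e\le2.$$
The symmetrized kernel of the U-statistic $\widehat N_1$ therefore has second moment at most $V^2$, and its first projection has second moment at most $4V$. Hoeffding's variance formula gives
$$\operatorname{Var}(\widehat N_1)\le\frac{16V}M+\frac{2V^2}{M(M-1)}\le20\omega^2.$$
Hence $E|\widehat N_1-N_1|\le8\omega$.

The same bounds hold for $\widehat D_d$. Since $D_d\ge1/4$ and $\theta_d\le3$,
$$\Big|\frac{\widehat N_d}{\max(\widehat D_d,1/4)}-\theta_d\Big|\le4|\widehat N_d-N_d|+12|\widehat D_d-D_d|.$$
This proves $\mathcal R_d\le128\omega$.

**Lower bound.** Let $\xi$ range over signed measures on $[p,1]^d$ of total variation at most one, and let $\pi$ range over probability measures on that set. Write $\xi_{\mathbf j}=\int B_{\mathbf j}\,d\xi$, and similarly for other measures. Then
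$$\omega=\min_w\max_{\xi,\pi}\Big\{\int d\xi-\sum_{\mathbf j}w_{\mathbf j}\xi_{\mathbf j}+\Big(\frac1M\sum_{\mathbf j}w_{\mathbf j}^2\pi_{\mathbf j}\Big)^{1/2}\Big\}.$$
The expression is convex and continuous in $w$. It is concave and weak-* continuous in $(\xi,\pi)$, which ranges over a compact convex set. By Sion's (1958) minimax theorem, the two optimizations can be exchanged.

The infimum over $w$ equals $\int d\xi$ if $\sum_{\mathbf j}\xi_{\mathbf j}^2/\pi_{\mathbf j}\le1/M$, with $0/0=0$, and equals $-\infty$ otherwise. Hence there are $\xi$ and $\pi$ with
$$\int d\xi=\omega,\qquad \sum_{\mathbf j\in\{1,\dots,k\}^d}\frac{\xi_{\mathbf j}^2}{\pi_{\mathbf j}}\le\frac1M. \tag{A.12}$$

Choose a probability measure $\mu\ge(\pi+|\xi|)/2$. Define two distributions for response probabilities $\mathbf y$ and a sign $\sigma\in\{-1,1\}$ by
$$\Pi_\pm(d\mathbf y,\sigma)=\tfrac12\big(\mu\pm\tfrac14\sigma\xi\big)(d\mathbf y).$$
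Both are at least $\mu/4\ge\pi/8$ for each sign, and $E_\pm\sigma=\pm\omega/4$. They define populations in $\mathcal P_0$ as follows.

- For $d=1$, arm $b$ is fully observed and has a fixed middle value. Arm $a$ has response probability $y$, and its value is high if $\sigma=1$ and low otherwise. Then $N_1=1/2\pm\omega/8$.
- For $d=2$, the arms have response probabilities $\mathbf y$. Label four increasing values of $Y_2$ by $0,1,2,3$, and draw $Z$ uniformly from these labels. The arms have values $(Z+1\bmod4,\ Z)$ if $\sigma=1$, and the reversed pair otherwise. Then $N_2=1/2\pm\omega/16$.

In both cases there are no ties, $N_d,D_d\ge1/4$, and the two WRs differ by at least $\omega/8$.

Let $\mathbf J$ be the vector of response counts in a center. If any count is zero, the conditional distribution of the data given $(\mathbf J,\sigma)$ does not depend on $\sigma$. For $d=2$, this is because each arm's value is uniform under either sign. The data are thus a randomization, common to both populations, of $\mathbf J$ together with $\sigma$ when all counts are positive.

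Outcomes with a zero count have the same probability under $\Pi_+$ and $\Pi_-$. By (A.12), the chi-squared divergence for one center is at most
$$\sum_{\mathbf j\in\{1,\dots,k\}^d}\ \sum_{\sigma=\pm1}\frac{(\xi_{\mathbf j}/4)^2}{\pi_{\mathbf j}/8}\le\frac1M .$$
For $M$ centers it is at most $\exp(1)-1$, so the total variation distance is below $0.66$. The two-point inequality gives
$$\mathcal R_d\ge\tfrac12\cdot\tfrac\omega8\cdot0.34\ge\frac\omega{50}.$$

**Explicit bounds.** Fix $y_2$ if $d=2$. The polynomial $q=\sum_{\mathbf j}w_{\mathbf j}B_{\mathbf j}$ vanishes at $y_1=0$. By (A.10),
$$1=\int(1-q)\,d\lambda\le\frac{\max|1-q|}\varepsilon,$$
so $\omega\ge\varepsilon\ge\rho^k$. Evaluating both terms of (6) at $\mathbf y=(1,\dots,1)$ gives $\omega\ge\min_t(|1-t|+|t|/\sqrt M)=M^{-1/2}$.

For the upper bounds, take $w_{\mathbf j}=\prod_lv_{j_l}$. The first term of (6) is at most $2\varepsilon+\varepsilon^2\le6\rho^k$. By (A.9), $|w_{\mathbf j}|\le4$ if $p\ge1/4$, and $|w_{\mathbf j}|\le4(p^{-1/2}-1)^{2k}$ otherwise.

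Alternatively, replace $v_j$ by $1-(-\gamma)^j\in[0,2]$, where $\gamma=(1-p)/(1+p)$. This replaces $r(y)$ by $\{1-2y/(1+p)\}^k$, whose absolute value on $[p,1]$ is at most $\gamma^k$. It gives $\omega\le3\gamma^k+4M^{-1/2}$. ∎

### A.5 Proof of Theorem 4

**Part (a).** In each arm, designate one starting patient and one reserve for each date $t_i$. Declare a tie unless, in both arms, every reserve $i$ has $U>t_i$. This event has probability
$$\beta=\prod_{z\in\{a,b\}}\prod_{i=1}^mP_z(U>t_i)\ge p^{2m}.$$
On this event, follow the starting patient in each arm. Whenever the current patient is censored at $t_i$, switch to reserve $i$. Time increases at each switch, so no reserve is used twice and the process ends at an uncensored value. Compare the two final values.

Conditional on the event, the patients remain independent, and reserve $i$ has the distribution of a record given $U>t_i$. Summing over the possible sets of switching dates shows that the final value has distribution
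$$P(U\in dt,\Delta=1)\prod_{t_i<t}\Big\{1+\frac{P(U=t_i,\Delta=0)}{P(U>t_i)}\Big\}.$$
By (A.3), this is the distribution of $\mathcal S$. The block's win and loss probabilities are therefore $\beta$ times the true ones.

**Part (b).** Let arm $b$ be fully observed, with all patients surviving and having a fixed middle value of $Y_2$. For arm $a$, put $t_0=0$ and $Z_0=1$, and consider the open parameter set
$$1>A_1>Z_1>A_2>\dots>A_m>Z_m>\max(W,p),\qquad W>0.$$
Assign the following probabilities to records:

- $Z_{i-1}-A_i$ to a death at a fixed time in $(t_{i-1},\min(t_i,h))$;
- $A_i-Z_i$ to censoring at $t_i$;
- $W$ to an observed high value of $Y_2$, and $Z_m-W$ to an observed low value.

Each such distribution arises from independent $\mathcal S$ and $C$, namely those with the corresponding product-limit distributions. There are no ties between arms, and by (A.3) the win probability is $W\prod_iA_i/Z_i$. The WR therefore exceeds one exactly when
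$$\Phi=2W\prod_{i=1}^mA_i-\prod_{i=1}^mZ_i>0 .$$

The distribution of $k$ records is a finite vector of polynomials of degree at most $k$ in these parameters. Let $K_+$ and $K_-$ be the convex hulls of these vectors over $\{\Phi>0\}$ and $\{\Phi<0\}$. We must show that the two hulls intersect.

Suppose they are disjoint. Two disjoint nonempty convex sets in finite dimension can be properly separated by a hyperplane. This gives a nonzero polynomial $q$ of degree at most $k$, with $q\ge0$ where $\Phi>0$ and $q\le0$ where $\Phi<0$.

For an open set of $(A,Z)$ with all coordinates near one, the value $W^*=\prod_iZ_i/(2\prod_iA_i)$ is admissible, and $\Phi$ changes sign there. By continuity, $q(A,Z,W^*)=0$ on this open set. It therefore vanishes identically as a rational function of $(A,Z)$.

Thus $\Phi$ divides $q$ as a polynomial in $W$ over the field of rational functions in $(A,Z)$. The two coefficients of $\Phi$ are coprime, so Gauss's lemma shows that $\Phi$ divides $q$ in $\mathbb R[A,Z,W]$. This is impossible, because $\Phi$ has degree $m+1>k$.

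A point in $K_+\cap K_-$ gives two finitely supported populations with the required properties. ∎
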